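# The Price of Memorization: When Weight Decay Groks an Arbitrary Operation

Claude

*Autonomous unpublished manuscript*

## Abstract

The circuit-efficiency hypothesis says that a network trained with weight decay groks once the true rule takes less weight norm than memorizing the data. Norm-based generalization bounds cannot establish this: for modular addition, they require essentially the entire table. We prove the hypothesis, up to logarithmic factors, for wide two-layer ReLU networks and every $p\times p$ operation table with roughly balanced symbols. Memorizing $n$ random labels takes squared norm about $\sqrt{np}$, and the test error of the minimum-norm interpolant is bounded by its own squared norm divided by $\sqrt{np}$. The proof isolates the readout of one class from the rest of the network. The same argument shows, for any bounded input distribution and any width, that the training objective with an optimal readout bounds the test error once weight decay exceeds an explicit threshold. For a group of order $p$, the critical dataset size is about $p$ for abelian groups, $p^{4/3}$ for $\mathrm{SL}_2(\mathbb F_q)$, and $p^{3/2+o(1)}$ for symmetric groups.

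## 1 Introduction

A network trained on part of the table of a binary operation can eventually predict the rest of it (Power et al., 2022). The amount of data needed for this *grokking* varies widely between operations.

Varma et al. (2023) proposed an explanation called *circuit efficiency*. The norm needed to implement the true rule does not depend on the dataset, while the norm needed to memorize grows with it. They predicted that generalization sets in at the *critical dataset size* where the two norms cross, and supported this with experiments. We know of no proof for general operations. The difficulty is that a network cheaper than memorization need not be correct on unseen inputs. We will see interpolants of almost minimal norm that get nearly every unseen input wrong.

Our approach uses two ideas that Musat (2025) developed to describe learning dynamics. The first is to view late training as norm minimization on the zero-loss set (see also Boursier et al., 2025). The second is to isolate one block of parameters by treating another as optimal, as in variable projection (Golub and Pereyra, 1973). We show that together they settle a statistical question: optimality of the readout rules out the bad interpolants.

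## 2 Our Contributions

We address three questions:

- **Q1.** When does a small training objective certify a small test error?
- **Q2.** Does norm minimization generalize as soon as it becomes cheaper than memorization?
- **Q3.** How does the critical dataset size depend on the operation?

Section 4 answers **Q1** for arbitrary classification problems. Above an explicit level of weight decay, the isolated cost of the first layer bounds the test error, simultaneously for every first layer of every width.

Section 5 answers **Q2** positively, including in the limit of vanishing weight decay. A table that can be represented with squared norm $B$ is learned from about $B^2/p$ samples. This is the size at which the price of memorization reaches $B$. We also prove a converse.

Section 6 answers **Q3** for finite groups, with upper and lower bounds in terms of their irreducible representations.

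**Related Work.** Width-independent norm bounds (Neyshabur et al., 2015; Golowich et al., 2018) need about $B^2$ samples, a factor $p$ more than ours. The closest capacity bound is that of Ledent et al. (2021). It also uses the largest norm of a class readout, but measures hidden layers in $(2,1)$-norms, which can grow with the width at a fixed Euclidean norm.

For modular addition, Mohamadi et al. (2024) prove a bound of $\tilde O(p^{5/3})$ samples for quadratic networks with large $\ell_\infty$-normalized margin. Huang and Li (2025) obtain $\tilde O(p)$ for constant-width sine networks. A recent preprint (arXiv:2612.44264) analyzes the dynamics through cyclic symmetry. For groups and quadratic activations, Morwani et al. (2024) study maximum-margin networks on the full table, and Tian (2025) studies how much data keeps generalizing features locally stable. Our main theorem assumes no algebraic structure and needs no description of the learned features.

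## 3 Intuitions from Modular Addition

### 3.1 Two Prices

Addition modulo $p$ can be written with $p$ Fourier frequencies, each at constant cost. The rule therefore costs about $p$ in squared norm.

A class with $n/p$ training samples can be memorized at cost $\sqrt{n/p}$, so all $p$ classes cost $\sqrt{np}$. The two prices cross at $n\approx p$.

### 3.2 One Class Can Spoil Every Prediction

Take a good interpolant and raise the output of class 1 on every unseen input. This only requires memorizing which inputs were seen, which costs about $\sqrt n$. For $n\ll p^2$, the norm barely changes, the training loss stays zero, and the test accuracy collapses.

**Interpretation.** The modified network spends $\sqrt n$ on a single class. An exact minimizer never does so, because it could delete the readout of that class and memorize the class again for $\sqrt{n/p}$. This per-class constraint, combined with the total norm, turns out to be enough for generalization.

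## 4 Generalization from an Isolated Readout

### 4.1 Architecture

We consider $K$ classes and the network
$$f_\theta(x)=A\,\sigma(Wx),\qquad W\in\mathbb R^{m\times d},\quad A\in\mathbb R^{K\times m},$$
where $\sigma$ is the ReLU and $\|\theta\|^2=\|W\|_F^2+\|A\|_F^2$. Given $n$ independent samples $(x_i,y_i)$, the objective is
$$\mathcal L(\theta)=\sum_{i=1}^n\|f_\theta(x_i)-e_{y_i}\|^2,\qquad \mathcal L_\lambda(\theta)=\mathcal L(\theta)+\lambda\|\theta\|^2 .$$
We write $P$ and $P_n$ for population and sample averages, and $n_{\max}$ for the largest number of samples in one class.

### 4.2 Theoretical Setup

**Assumption 4.1 (Spread Data).** We have $\|x\|\le1$, $K\ge2$ and $n\ge\max(K,4)$. The number $\kappa\le1$ satisfies
$$\|\mathbb E\,xx^\top\|_{\rm op}\le\kappa,\qquad \max_cP(y=c)\le\kappa .$$

In particular, $\kappa\ge1/K\ge1/n$. Throughout, $C$ denotes a sufficiently large absolute constant, and $L=C\log^5(nd)$. We write $u\lesssim v$ for $u\le C\log^C(nd)\,v$.

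**Definition 4.2 (Test Errors).** Let $\Delta_\theta(x,y)=\|f_\theta(x)-e_y\|_\infty$, and set
$$\mathrm{Err}(\theta)=P(\Delta_\theta\ge\tfrac12),\qquad \mathrm{Risk}(\theta)=\mathbb E\,\Delta_\theta .$$

The misclassification rate is at most $\mathrm{Err}(\theta)$. The zero network has risk 1.

**Definition 4.3 (Largest Class Norm).** Let $\alpha(\theta)=\max_c\|A_c\|^2$, where $A_c$ is the $c$-th row of $A$.

### 4.3 Class-Wise Capacity

**Theorem 4.4 (Class-Wise Capacity).** There is an event $\mathcal E$ of probability at least $1-1/n$ on which $n_{\max}$ and $\|\sum_ix_ix_i^\top\|_{\rm op}$ are at most $Ln\kappa$, and
$$P(\Delta_\theta\ge t)\le 8P_n(\Delta_\theta>t/2)+L\left(\frac{\alpha(\theta)\|\theta\|^2}{t^2n}+\frac{\|\theta\|^2}{t}\sqrt{\frac\kappa n}+\frac1n\right)\tag{1}$$
for every network $\theta$ of every width and every power of two $t\in[1/n,n]$.

*Proof sketch.* We discard the few inputs with large $\|Wx\|$. On the others, we treat each pair of an input and a class as one point, and bound how many such points can be shattered. Passing to all $K$ classes at once then costs only logarithms. Appendix A contains the full argument.

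### 4.4 The Isolated Cost Bounds the Test Error

Following Musat (2025), define the optimal readout and the isolated cost of the first layer:
$$\phi(W)=\arg\min_A\mathcal L_\lambda(W,A),\qquad \mathcal R_\lambda(W)=\mathcal L_\lambda(W,\phi(W)).$$

**Theorem 4.5 (Isolated Cost).** On $\mathcal E$, for every $\lambda\ge L\sqrt{n\kappa}$ and every $W$ of every width,
$$\mathrm{Err}(W,\phi(W))\le\frac{128\,\mathcal R_\lambda(W)+L}{n}.$$

*Proof.* Let $\theta=(W,\phi(W))$. Setting row $c$ of the readout to zero raises $\mathcal L$ by at most $n_{\max}$ and lowers the penalty by $\lambda\|A_c\|^2$. By optimality,
$$\alpha(\theta)\le n_{\max}/\lambda\le Ln\kappa/\lambda .$$
Apply (1) with $t=1/2$. The empirical term is at most $128\mathcal L(\theta)/n$. By the condition on $\lambda$, the next two terms are at most $4\lambda\|\theta\|^2/n$ and $2\lambda\|\theta\|^2/n$. ∎

**Remark 4.6.** The objective is strictly convex in $A$, so the theorem covers every stationary point of training. If some network $\theta^*$ of width $m$ fits the population, a global minimizer of width $m$ with $\lambda=L\sqrt{n\kappa}$ has $\mathrm{Err}\lesssim\|\theta^*\|^2\sqrt{\kappa/n}$. It needs about $\kappa\|\theta^*\|^4$ samples, where norm bounds need $\|\theta^*\|^4$.

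## 5 The Critical Dataset Size

The bound $\alpha\le n_{\max}/\lambda$ is useless as $\lambda\to0$. We now replace it by one that holds on the zero-loss set.

### 5.1 Setup

**Assumption 5.1 (Balanced Table).** The table $T:[p]^2\to[p]$ contains each symbol at most $2p$ times. The cell $(a,b)$ is uniform, the input is $x_{ab}=(e_a,e_b)/\sqrt2\in\mathbb R^{2p}$, and the label is $T(a,b)$.

Since $\|\mathbb E\,xx^\top\|_{\rm op}=1/p$, we take $K=p$ and $\kappa=2/p$.

**Assumption 5.2 (Wide Minimizer).** The width is at least $np+1$. For $\lambda>0$, the network $\hat\theta$ is any global minimizer of $\mathcal L_\lambda$. For $\lambda=0$, it is any minimizer of $\|\theta\|^2$ on the zero-loss set.

**Definition 5.3 (Costs).** For a scalar or vector function $F$ on $[p]^2$, let $\mathrm{cost}(F)$ be the least $\|\theta\|^2$ of a network computing $F$. For the sample $S$ and for $\delta\ge0$, let
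$$B(S)=\min\{\|\theta\|^2:\mathcal L(\theta)=0\},\qquad B_\delta=\min\{\|\theta\|^2:\mathrm{Risk}(\theta)\le\delta\}.$$
All widths are allowed in these minima. Note that $B(S)\le B_0$.

We use a standard description of the cost (Neyshabur et al., 2015; Bach, 2017). By rescaling neurons, $\{F:\mathrm{cost}(F)\le2\}$ is the convex hull of the compact symmetric set
$$\{z\,\sigma(w^\top x):\|z\|,\|w\|\le1\}.$$
The cost is finite by Theorem 5.4 below, so it is a norm and the minima are attained. By Carathéodory's theorem, $np+1$ neurons reproduce the training outputs of any network without increasing its norm. Thus $\hat\theta$ is optimal among networks of all widths.

### 5.2 The Price of Memorization

**Theorem 5.4 (Memorization).** Every $Q:[p]^2\to\mathbb R$ has $\mathrm{cost}(Q)\le23\|Q\|_F$. Consequently, every sample from every table has $B(S)\le23\sqrt{np}$.

*Proof sketch.* By duality, it suffices to find one neuron that correlates with a given matrix. We take its weights to be the row and column norms of that matrix, with suitable signs. See Appendix B.

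For comparison, Bubeck et al. (2020) memorize $n$ generic points with scalar labels using total weight $\tilde O(\sqrt n)$.

### 5.3 Isolating One Output

**Lemma 5.5 (Isolated Output).** For every $\lambda\ge0$, the readout $A$ of $\hat\theta$ satisfies
$$\alpha(\hat\theta)\le\|A\|_{\rm op}^2\le23\sqrt{n_{\max}} .$$

*Proof.* Fix a unit vector $z\in\mathbb R^p$. Let $Q(a,b)=z_{T(a,b)}$ on training cells and $Q=0$ elsewhere, so that $\|Q\|_F^2\le n_{\max}$.

Replace $A$ by $(I-zz^\top)A$ and add neurons computing $zQ$. Each training residual is multiplied by $I-zz^\top$, so the loss does not increase. By Theorem 5.4, the squared norm changes by at most $23\sqrt{n_{\max}}-\|A^\top z\|^2$. Optimality forces this quantity to be nonnegative. ∎

### 5.4 Circuit Efficiency

We can now state the main result.

**Theorem 5.6 (Circuit Efficiency).** Let $\varepsilon=B(S)/\sqrt{np}$. On $\mathcal E$, for every $0\le\lambda\le\sqrt{n/p}$,
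$$\mathrm{Err}(\hat\theta)\lesssim\varepsilon,\qquad \mathrm{Risk}(\hat\theta)\lesssim\sqrt\varepsilon .$$

*Proof sketch.* Lemma 5.5 gives $\alpha(\hat\theta)\lesssim\sqrt{n/p}$. Both capacity terms in (1) then have order $\varepsilon$ at $t=1/2$. Summing over $t$ bounds the risk. Appendix C proves this theorem and the remaining statements of this section.

**Corollary 5.7 (Critical Size).** Let $1/n\le\delta\le1$.

1. If $n<B_\delta^2/(529p)$, then $\mathrm{Risk}(\hat\theta)>\delta$ for every $\lambda\ge0$.
2. If $n\ge B_0^2/(p\delta^2)$, then on $\mathcal E$ we have $\mathrm{Err}(\hat\theta)\lesssim\delta$ and $\mathrm{Risk}(\hat\theta)\lesssim\sqrt\delta$ for every $0\le\lambda\le\sqrt{n/p}$.
3. Suppose we train with the loss $\sum_i\Delta_\theta(x_i,y_i)$ in place of $\mathcal L$. Then part 1 still holds. For $\lambda=\sqrt{n/p}$, part 2 holds with $B_\delta$ in place of $B_0$, with probability at least $0.9-1/n$.

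For the squared loss, the two bounds involve the approximate and the exact cost of the table. For the loss in part 3, the same cost appears on both sides.

### 5.5 Sharpness

The denominator in Theorem 5.6 is the actual price of random labels.

**Proposition 5.8 (Random Labels).** For a uniformly random table, sufficiently large $p$ and $p\le n\le p^2/2$, we have $\sqrt{np}\lesssim\mathbb E\,B(S)\le23\sqrt{np}$.

Random tables also show that the threshold on $\lambda$ in Theorem 4.5 is sharp up to logarithms. They cannot be learned, yet for $\lambda=o(\sqrt{n/p})$ they have $\min_W\mathcal R_\lambda(W)\le23\lambda\sqrt{np}=o(n)$.

Finally, no argument based on the total norm alone can prove Theorem 5.6.

**Proposition 5.9 (Near-Minimizers Can Fail).** Let $\lambda=0$. On $\mathcal E$, some network with zero training loss has squared norm at most $(1+50L\sqrt n/p)\,B(S)$ and test accuracy at most $\mathrm{Err}(\hat\theta)+n/p^2+2/p$.

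## 6 Finite Groups

Let $T$ be the multiplication table of a group of order $p$. Let $d_\rho$ be the dimensions of its irreducible complex representations, and define
$$n_-=\frac{p^2}{\sum_\rho d_\rho},\qquad n_+=\frac1p\Big(\sum_\rho d_\rho^{5/2}\Big)^2 .$$

**Theorem 6.1 (Group Tables).** On $\mathcal E$, for every $0\le\lambda\le\sqrt{n/p}$,
$$\mathrm{Err}(\hat\theta)\lesssim\Big(\frac{n_+}{n}\Big)^{1/2},\qquad \mathrm{Risk}(\hat\theta)\lesssim\Big(\frac{n_+}{n}\Big)^{1/4},\qquad 1-\mathrm{Risk}(\hat\theta)\lesssim\Big(\frac{n}{n_-}\Big)^{1/2}.$$

*Proof sketch.* Fourier inversion gives $B_0\lesssim\sum_\rho d_\rho^{5/2}$. The same exponent appears in the margin computed by Morwani et al. (2024). For the lower bound, a neuron correlates only weakly with a high-dimensional representation, by the mixing argument of Gowers (2008). Lemma 5.5 prevents the readout from concentrating on the low-dimensional ones. The details are in Appendix D.

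If there are $r$ irreducible representations, then $\sum_\rho d_\rho^2=p$ gives $n_-\ge p\sqrt{p/r}$ and $n_+\le p\max_\rho d_\rho$. Up to logarithmic factors, the risk therefore falls from nearly 1 to nearly 0 at the following sizes.

| Group of order $p$ | $r$ | $\max_\rho d_\rho$ | Critical size |
|---|---|---|---|
| Abelian | $p$ | $1$ | $p$ |
| $\mathrm{SL}_2(\mathbb F_q)$ | $\le q+4$ | $\le q+1$ | $p^{4/3}$ |
| Symmetric | $p^{o(1)}$ | $\le\sqrt p$ | $p^{3/2+o(1)}$ |

## 7 Conclusion

For two-layer ReLU networks, norm minimization on the zero-loss set generalizes once it beats the price of memorization by a polylogarithmic factor, whatever the balanced operation. The total norm does not explain this by itself. The additional constraint comes from isolating the readout, whose optimality keeps every class small.

**Limitations.** Sections 5 and 6 concern global minimizers of wide networks, and we do not show that gradient descent finds them efficiently. The lower bounds concern output values, so they do not exclude correct predictions with very small margins. For the squared loss, the two sides of Corollary 5.7 can differ when a table is much cheaper to approximate than to represent exactly. Cross-entropy and deeper networks are not covered.

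## References

- N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. FOCS, 2021.
- F. Bach. Breaking the curse of dimensionality with convex neural networks. JMLR, 2017.
- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
- E. Boursier, S. Pesme, R.-A. Dragomir. A theoretical framework for grokking: interpolation followed by Riemannian norm minimisation. NeurIPS, 2025.
- S. Bubeck, R. Eldan, Y. T. Lee, D. Mikulincer. Network size and weights size for memorization with two-layers neural networks. NeurIPS, 2020.
- N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. COLT, 2018.
- G. Golub, V. Pereyra. The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. SIAM J. Numer. Anal., 1973.
- W. T. Gowers. Quasirandom groups. Combin. Probab. Comput., 2008.
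- *Grokking on interpolation fibers: kernel tracking and weight-decay clocks in deep nonlinear networks.* arXiv:2612.44264.
- T. Huang, Z. Li. Provable benefits of sinusoidal activation for modular addition. arXiv:2511.23443, 2025.
- A. Ledent, W. Mustafa, Y. Lei, M. Kloft. Norm-based generalisation bounds for deep multi-class convolutional neural networks. AAAI, 2021.
- M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- M. A. Mohamadi, Z. Li, L. Wu, D. J. Sutherland. Why do you grok? A theoretical analysis of grokking modular addition. ICML, 2024.
- D. Morwani, B. Edelman, C.-A. Oncescu, R. Zhao, S. Kakade. Feature emergence via margin maximization: case studies in algebraic tasks. ICLR, 2024.
- T. Musat. The geometry of grokking: norm minimization on the zero-loss manifold. arXiv:2511.01938, 2025.
- B. Neyshabur, R. Tomioka, N. Srebro. Norm-based capacity control in neural networks. COLT, 2015.
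- A. Power, Y. Burda, H. Edwards, I. Babuschkin, V. Misra. Grokking: generalization beyond overfitting on small algorithmic datasets. arXiv:2201.02177, 2022.
- N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. NeurIPS, 2010.
- S. Szarek. On the best constants in the Khinchin inequality. Studia Math., 1976.
- Y. Tian. Provable scaling laws of feature emergence from learning dynamics of grokking. arXiv preprint, 2025.
- J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
- V. Varma, R. Shah, Z. Kenton, J. Kramár, R. Kumar. Explaining grokking through circuit efficiency. arXiv:2309.02390, 2023.

## A Proof of Theorem 4.4 (Class-Wise Capacity)

Let $\omega_i$ denote independent uniform signs. We use three standard facts.

- **Contraction** (Ledoux and Talagrand, 1991). For bounded $V\subset\mathbb R^D$, we have $\mathbb E\sup_{v\in V}|\sum_i\omega_i\sigma(v_i)|\le2\,\mathbb E\sup_{v\in V}|\sum_i\omega_iv_i|$.
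- **Convex concentration** (Boucheron et al., 2013, Theorem 6.10). A convex $M$-Lipschitz function of $\omega$ exceeds its mean by $u$ with probability at most $e^{-u^2/(8M^2)}$. Hence the expected maximum of $k$ such functions exceeds their largest mean by at most $CM\sqrt{\log 2k}$.
- **Matrix Chernoff** (Tropp, 2012). Suppose independent positive semidefinite $d\times d$ matrices have norm at most 1, and their expected sum has norm at most $\mu$. For $u\ge6\mu$, their sum has norm at least $u$ with probability at most $d\,2^{-u}$.

Two lemmas prepare the proof.

**Lemma A.1.** Fix $x_1,\dots,x_D$ in the unit ball, classes $c_1,\dots,c_D$, and $\alpha,N,h>0$. Let $\Theta$ contain the networks of any width with $\|\theta\|^2\le N$, $\alpha(\theta)\le\alpha$ and $\|Wx_i\|^2\le h$ for all $i$. Then
$$\mathbb E\sup_{\theta\in\Theta}\sum_{i=1}^D\omega_if_\theta(x_i)_{c_i}\le C\log^{3/2}(2K)\sqrt{DN(\alpha+h)} .$$

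*Proof.* *Part I: reduction to one neuron.* Put $\beta=\min(N,K\alpha)$, so that $\|A\|_F^2\le\beta$. Define norms on $\mathbb R^K$ and $\mathbb R^d$ by
$$\|z\|_{\rm out}^2=\frac{\|z\|^2}\beta+\frac{\sum_iz_{c_i}^2}{D\alpha},\qquad \|w\|_{\rm in}^2=\frac{\|w\|^2}N+\frac{\sum_i(w^\top x_i)^2}{Dh}.$$
For $\theta\in\Theta$, the columns $z_j$ of $A$ and the rows $w_j$ of $W$ satisfy $\sum_j\|z_j\|_{\rm out}^2\le2$ and $\sum_j\|w_j\|_{\rm in}^2\le2$. By homogeneity and Cauchy–Schwarz, the supremum over $\Theta$ is at most $2\sup_{\|z\|_{\rm out}\le1}G(z)$, where
$$G(z)=\sup_{\|w\|_{\rm in}\le1}\Big|\sum_i\omega_iz_{c_i}\sigma(w^\top x_i)\Big| .$$

The function $G$ is a seminorm in $z$. For fixed $z$, absorb the sign of $z_{c_i}$ into $\omega_i$ and its magnitude into $\sigma$. Contraction gives
$$\mathbb E\,G(z)\le2\Big(N\sum_iz_{c_i}^2\Big)^{1/2}.\tag{2}$$
As a function of $\omega$, $G(z)$ is convex with Lipschitz constant at most $\|z\|_\infty\sqrt{Dh}$.

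*Part II: reduction to flat readouts.* We use the dyadic decomposition familiar from norm bounds for random matrices. Let $J=\lceil\log_4K\rceil$. For $0\le l\le J$, let $V_l$ consist of the vectors $z$ that have entries in $\{0,\pm2^{-l}\sqrt\beta\}$, have at most $4^{l+1}$ nonzero entries, and satisfy $\sum_iz_{c_i}^2\le4D\alpha$. Then $|V_l|\le(2K+1)^{4^{l+1}}$.

Given $\|z\|_{\rm out}\le1$, write $z=\sum_{l=0}^Jz^{(l)}$. For $l<J$, the vector $z^{(l)}$ keeps the entries with magnitude in $(2^{-l-1}\sqrt\beta,\,2^{-l}\sqrt\beta]$. The vector $z^{(J)}$ keeps the rest.

Each $z^{(l)}$ lies in the convex hull of $V_l$. For $l<J$, it has at most $4^{l+1}$ nonzero entries, and raising their magnitudes to $2^{-l}\sqrt\beta$ at most doubles them. For $l=J$, use $K\le4^J$ and $4^{-J}\beta\le\alpha$.

By (2) and convex concentration,
$$\mathbb E\max_{z\in V_l}G(z)\le4\sqrt{ND\alpha}+C\,2^{-l}\sqrt{\beta Dh}\,\sqrt{4^{l+1}\log(2K+1)} .$$
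The powers of two cancel, and $\beta\le N$. Summing over the $J+1$ levels proves the lemma. ∎

A *partial concept* is a function with values in $\{0,1,*\}$. A class *shatters* a set if it realizes every $\{0,1\}$-pattern on it. A *completion* of a partial concept replaces each $*$ by 0 or 1. The next lemma and its proof are due to Alon et al. (2021).

**Lemma A.2.** Suppose a class $H$ of partial concepts on $M$ points shatters no set of size greater than $D$. Then some family of at most $(M+1)^{D\log_2(M+1)}$ binary functions contains a completion of every member of $H$.

*Proof.* Let $s(H)\le(M+1)^D$ count the shattered sets, so $s(H)\ge1$ for nonempty $H$. Let $H_0$ and $H_1$ be the subclasses taking the values 0 and 1 at a given point. Then $s(H)\ge s(H_0)+s(H_1)$, because a set shattered by both remains shattered by $H$ when the point is added.

Given $g\in H$, scan the points in a fixed order and predict the label whose subclass has larger $s$, breaking ties toward 0. If $g$ takes the opposite binary value, correct the prediction and restrict the current class to that value. Each correction at least halves $s$ and keeps $g$ in the class. So there are at most $D\log_2(M+1)$ corrections, and their positions determine a completion of $g$. ∎

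*Proof of Theorem 4.4.* Write $\ell=\log(nd)$. Since $n\kappa\ge1$, the matrix and scalar Chernoff bounds give
$$n_{\max}\le C\ell n\kappa,\qquad\Big\|\sum_ix_ix_i^\top\Big\|_{\rm op}\le C\ell n\kappa\tag{3}$$
with probability at least $1-1/(2n)$.

Fix $t,\alpha,N$, set $h=t\sqrt{n\kappa}$, and consider the networks with $\alpha(\theta)\le\alpha$ and $\|\theta\|^2\le N$. Call $x$ *light* if $\|Wx\|^2\le h$. Call $(x,y)$ *good* if $x$ is light and $\Delta_\theta\le t/2$. Call it *bad* if $x$ is light and $\Delta_\theta\ge t$.

*Part I: shattering.* Each network defines a partial concept on tuples $(x,y,c,s)$ with $s=\pm1$. For light $x$, its value is 1 if $s(f_\theta(x)-e_y)_c\ge t$, and 0 if this quantity is at most $t/2$. In all other cases its value is $*$.

We pass from Rademacher averages to shattering as in Srebro et al. (2010). Suppose $D$ tuples are shattered. For every $\omega$, some network makes all the $x_i$ light and satisfies
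$$\omega_i\big(s_i(f_\theta(x_i)-e_{y_i})_{c_i}-3t/4\big)\ge t/4\quad\text{for all }i .$$
Sum over $i$ and average over $\omega$. The terms not involving $\theta$ have mean zero, so Lemma A.1 gives
$$D\le C\ell^3N(\alpha+h)/t^2.$$

Any $2n$ examples give at most $4nK$ tuples. Apply Lemma A.2, and take the maximum of each completion over $(c,s)$. We obtain a family of at most $\Gamma$ binary functions on these examples, where
$$\log\Gamma= C\ell^5N(\alpha+h)/t^2 .$$
For each network, some member of the family equals 0 on its good examples and 1 on its bad examples. We choose the family as a function of the unordered set of examples.

*Part II: symmetrization.* Let $\eta=C(\log\Gamma+\ell)/n$. Suppose some network satisfies
$$P(\text{bad})>8P_n(\text{not good})+\eta .\tag{4}$$
Draw a second independent sample of size $n$. Since $n\eta\ge8$, Chebyshev's inequality shows that it contains at least $nP(\text{bad})/2$ bad examples with probability at least $1/2$. In that case, some member of the family has $k$ ones on the first sample and $k'>4k+n\eta/2$ ones on the second.

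Now swap the $i$-th examples of the two samples independently with probability $1/2$. This preserves their joint law, the family, and the sum $k+k'$ of each member. The event above requires $k+k'\ge n\eta/2$ and $k'-k\ge\frac35(k+k')$. The difference $k'-k$ is a sum of at most $k+k'$ independent signs. By Hoeffding's inequality, each member satisfies both requirements with probability at most $e^{-9n\eta/100}$.

Thus (4) has probability at most $2\Gamma e^{-9n\eta/100}$. A large enough constant in $\eta$ makes this smaller than any fixed negative power of $n$.

*Part III: heavy inputs and scales.* By Markov's inequality and (3), the population and sample fractions of inputs that are not light are at most
$$C\ell\,\frac{N\kappa}h=C\ell\,\frac Nt\sqrt{\frac\kappa n}.$$
Also $Nh/(t^2n)=(N/t)\sqrt{\kappa/n}$. So when (4) holds for no network, we obtain (1) with $\alpha,N$ in place of $\alpha(\theta),\|\theta\|^2$.

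Take a union bound over the $O(\log^3n)$ triples of powers of two with $t\in[1/n,n]$ and $\alpha,N\in[n^{-3},2n^2]$. Recall that $\sqrt{\kappa/n}\ge1/n$. If $\|\theta\|^2>n^2$, then (1) is trivial. Otherwise, round $\alpha(\theta)$ and $\|\theta\|^2$ up to the grid. This gives
$$N\le2\|\theta\|^2+2n^{-3},\qquad \alpha N\le4\alpha(\theta)\|\theta\|^2+8n^{-3}\|\theta\|^2+4n^{-6}.$$
Since $t\ge1/n$, the additional terms are absorbed by the last two terms of (1). ∎

## B Proof of Theorem 5.4 (Memorization)

Four ReLUs with coefficients $\pm\frac12$ compute
$$\psi(u,v)=\tfrac12\big(|u+v|-|u-v|\big)=\operatorname{sign}(uv)\min(|u|,|v|).\tag{5}$$

Let $Z\in\mathbb R^{p\times p}$ have $\|Z\|_F=1$, and define
$$M(Z)=\sup_{\|w\|\le1}\Big|\sum_{a,b}Z_{ab}\,\sigma(w^\top x_{ab})\Big| .$$
Let $r_a$ and $s_b$ be the Euclidean norms of the rows and columns of $Z$. After transposing if necessary, the cells with $r_a\le s_b$ carry at least half of $\|Z\|_F^2$.

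For sign vectors $\xi,\eta$, put $u_a=r_a\xi_a$ and $v_b=s_b\eta_b$. The four neurons in (5) have weights $\sqrt2(\pm u,\pm v)$, each of norm 2. Therefore
$$\sum_{a,b}Z_{ab}\min(r_a,s_b)\,\xi_a\eta_b\le4M(Z).$$

Choose $\eta$ uniformly at random, and then choose $\xi$ to maximize the left side. Khinchin's inequality states that $\mathbb E|q^\top\eta|\ge\|q\|/\sqrt2$ (Szarek, 1976). As in Littlewood's mixed-norm inequality, it gives
$$4M(Z)\ge\frac1{\sqrt2}\sum_ar_a\Big(\sum_{b:\,s_b\ge r_a}Z_{ab}^2\Big)^{1/2}\ge\frac1{\sqrt2}\sum_{a,b:\,s_b\ge r_a}Z_{ab}^2\ge\frac1{2\sqrt2}.$$

Now $M$ is the support function of the compact convex set $\{Q:\mathrm{cost}(Q)\le2\}$. That set therefore contains the Frobenius ball of radius $1/(8\sqrt2)$, and
$$\mathrm{cost}(Q)\le16\sqrt2\,\|Q\|_F\le23\|Q\|_F.$$

To fit a sample, apply this to the indicator of the training cells of each class. If class $c$ has $n_c$ samples, the total cost is at most $23\sum_c\sqrt{n_c}\le23\sqrt{np}$. ∎

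## C Proof of Theorem 5.6 (Circuit Efficiency) and Its Consequences

We first turn the tail bound (1) into a bound on the risk.

**Lemma C.1.** On $\mathcal E$, let $1/n\le\varepsilon\le1$, and suppose that
$$\alpha(\theta)\lesssim\sqrt{n\kappa},\qquad\|\theta\|^2\sqrt{\kappa/n}\lesssim\varepsilon,\qquad P_n\min(\Delta_\theta,\Delta_\theta^2)\lesssim\varepsilon .$$
Then $\mathrm{Err}(\theta)\lesssim\varepsilon$ and $\mathrm{Risk}(\theta)\lesssim\sqrt\varepsilon$.

*Proof.* Inequality (1) becomes
$$P(\Delta_\theta\ge t)\lesssim P_n(\Delta_\theta>t/2)+\varepsilon/t^2+\varepsilon/t+1/n .$$
Taking $t=1/2$ gives the first claim.

For the second, choose powers of two $t_0\in[\sqrt\varepsilon,2\sqrt\varepsilon)$ and $t_1\in(n\sqrt\varepsilon/2,n\sqrt\varepsilon]$. Pointwise,
$$\Delta_\theta\le t_0+\sum_{t_0\le t\le t_1}2t\,\mathbf 1[\Delta_\theta\ge t]+\Delta_\theta^2/t_1,$$
where $t$ runs over powers of two. We bound the expectation of the right side.

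The empirical terms contribute $\sum_ttP_n(\Delta_\theta>t/2)\le4P_n\Delta_\theta\lesssim\sqrt\varepsilon$. Here we split at $\Delta_\theta=1$ and use Cauchy–Schwarz on the lower part.

The other terms of the sum contribute $\lesssim\varepsilon/t_0+\varepsilon+t_1/n\lesssim\sqrt\varepsilon$.

Finally, $\Delta_\theta\le1+\sqrt{\alpha(\theta)}\,\|Wx\|$ gives
$$\mathbb E\Delta_\theta^2\le2+2\alpha(\theta)\|\theta\|^2\kappa\lesssim\varepsilon n .$$
So the last term also contributes $\lesssim\sqrt\varepsilon$. ∎

*Proof of Theorem 5.6.* Comparing with a minimum-norm interpolant gives
$$\|\hat\theta\|^2\le B(S),\qquad \mathcal L(\hat\theta)\le\lambda B(S)\le n\varepsilon.$$
Lemma 5.5 gives $\alpha(\hat\theta)\lesssim\sqrt{n/p}$. Fitting even one sample requires $\|\theta\|^2\ge2$, so $2/n\le\varepsilon\le23$. Apply Lemma C.1 with $\min(\varepsilon,1)$. ∎

*Proof of Corollary 5.7.* For either loss and every $\lambda\ge0$, we have $\|\hat\theta\|^2\le B(S)\le23\sqrt{np}$. Under the hypothesis of part 1, this is less than $B_\delta$, so the risk exceeds $\delta$.

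Part 2 follows from Theorem 5.6 and $B(S)\le B_0$.

For the rest of part 3, take $\theta^*$ attaining $B_\delta$. By Markov's inequality, $P_n\Delta_{\theta^*}\le10\delta$ with probability at least $0.9$. Since $\lambda/n=1/\sqrt{np}$, optimality gives
$$P_n\Delta_{\hat\theta}+\|\hat\theta\|^2/\sqrt{np}\le11\delta .$$
Setting row $c$ of the readout to zero raises the loss by at most 1 on each sample of class $c$, and does not raise it elsewhere. Hence $\alpha(\hat\theta)\le n_{\max}/\lambda\lesssim\sqrt{n/p}$, and Lemma C.1 applies. ∎

*Proof of Proposition 5.8.* Choose the minimum-norm interpolant as a function of the labeled sample only. At least half of the cells are unseen, and their labels are uniform and independent of $\hat\theta$. At most one label per cell can satisfy $\Delta_{\hat\theta}<1/2$. Thus
$$\mathbb E\,\mathrm{Err}(\hat\theta)\ge(1-1/p)/2.$$

By the Chernoff bound, the table is balanced except with probability $pe^{-p/3}$. Theorem 5.6 then gives $\mathrm{Err}(\hat\theta)\lesssim B(S)/\sqrt{np}$ outside an event of probability at most $1/n+pe^{-p/3}$. Taking expectations proves the lower bound for large $p$. The upper bound is Theorem 5.4. ∎

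*Proof of Proposition 5.9.* On $\mathcal E$, interpolation and Cauchy–Schwarz give
$$n\le\sum_i\|A_{y_i}\|\,\|Wx_i\|\le Ln\kappa\,\|A\|_F\|W\|_F\le Ln\kappa\,B(S)/2 .$$
So $B(S)\ge p/L$.

Add to output 1 of $\hat\theta$ the function that equals 0 on training cells and 2 elsewhere. The constant 2 costs at most $4\sqrt p$, and subtracting 2 on the training cells costs at most $46\sqrt n$. The total is at most $50\sqrt n$, and the training loss stays zero.

Consider an unseen cell with $\Delta_{\hat\theta}<1/2$ and label $y\ne1$. Its new output 1 exceeds $3/2$, while its output $y$ is below $3/2$. So it is misclassified. The remaining cells have probability at most $\mathrm{Err}(\hat\theta)+n/p^2+2/p$. ∎

## D Proof of Theorem 6.1 (Group Tables)

We take all representations to be unitary.

*Part I: the cost of the rule.* For sign vectors $\xi,\eta$, identity (5) computes $(a,b)\mapsto\xi_a\eta_b\,z$ at cost at most $8\sqrt p\,\|z\|$. We extend this to bounded vectors by convexity, and to complex vectors by expanding real and imaginary parts. For all $u,v,z\in\mathbb C^p$,
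$$\mathrm{cost}\big((a,b)\mapsto\operatorname{Re}(u_av_b\,z)\big)\le32\sqrt p\,\|u\|_\infty\|v\|_\infty\|z\| .\tag{6}$$

Fourier inversion gives
$$\mathbf 1[ab=c]=\frac1p\sum_\rho d_\rho\operatorname{Tr}\big(\rho(a)\rho(b)\rho(c)^*\big).$$
Fix $\rho$, and let $\zeta_1,\zeta_2,\zeta_3$ be independent uniform unit vectors in $\mathbb C^{d_\rho}$. Put
$$u_a=\zeta_1^*\rho(a)\zeta_2,\qquad v_b=\zeta_2^*\rho(b)\zeta_3,\qquad z_c=\zeta_3^*\rho(c)^*\zeta_1 .$$
Since $\mathbb E\,\zeta_k\zeta_k^*=I/d_\rho$, the trace equals $d_\rho^3\,\mathbb E[u_av_bz_c]$.

Schur orthogonality gives $\|z\|^2=p/d_\rho$. For $0\le t<1$, we have
$$\Pr(|u_a|^2>t)=(1-t)^{d_\rho-1}\le e^{1-d_\rho t}.$$
A union bound gives $\mathbb E\|u\|_\infty^2\le C\log(2p)/d_\rho$, and the same holds for $v$. The cost is a norm, so (6), Jensen's inequality and Cauchy–Schwarz yield
$$B_0\le\frac Cp\sum_\rho d_\rho^4\cdot\sqrt p\cdot\frac{\log(2p)}{d_\rho}\cdot\sqrt{\frac p{d_\rho}}=C\log(2p)\sum_\rho d_\rho^{5/2}.$$
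Thus $\varepsilon\lesssim\sqrt{n_+/n}$, and Theorem 5.6 gives the first two bounds.

*Part II: the output of the correct class.* For a real function $u$ on the group, let $\hat u(\rho)=\mathbb E_a\,u_a\rho(a)$. Parseval's identity reads
$$\|u\|_{L^2}^2:=\mathbb E_a u_a^2=\sum_\rho d_\rho\|\hat u(\rho)\|_F^2.$$
Also define $\|z\|_\flat^2=\sum_\rho\|\hat z(\rho)\|_F^2$. The convolution formula and Cauchy–Schwarz give
$$|\mathbb E_{a,b}\,u_av_bz_{ab}|\le\sum_\rho d_\rho\|\hat u(\rho)\|_F\|\hat v(\rho)\|_F\|\hat z(\rho)\|_F\le\|u\|_{L^2}\|v\|_{L^2}\|z\|_\flat .\tag{7}$$

For a neuron $w$, write $w^\top x_{ab}=u_a+v_b$. Then $\|u\|_{L^2}+\|v\|_{L^2}\le\|w\|/\sqrt p$. Its activation is a combination of products:
$$\sigma(u_a+v_b)=\sigma(u_a)+\sigma(v_b)-\int_0^\infty\big(\mathbf 1[u_a>t]\,\mathbf 1[v_b<-t]+\mathbf 1[u_a<-t]\,\mathbf 1[v_b>t]\big)\,dt .$$
Apply (7) to each product. By the AM–GM inequality, the integral contributes at most $\frac12(\mathbb E|u|+\mathbb E|v|)\|z\|_\flat$. Hence
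$$|\mathbb E_{a,b}\,z_{ab}\,\sigma(w^\top x_{ab})|\le\frac{3\|w\|\,\|z\|_\flat}{2\sqrt p}.\tag{8}$$

By Schur orthogonality, each of the $d_\rho^2$ entries of $\hat z(\rho)$ is the inner product of $z$ with a vector of squared Euclidean norm $1/(pd_\rho)$. The columns $z_j$ of $A$ therefore satisfy
$$\sum_j\|z_j\|_\flat^2\le\frac{\|A\|_{\rm op}^2}p\sum_\rho d_\rho .$$
Summing (8) over the neurons of $\hat\theta$ and using Cauchy–Schwarz gives
$$\mathbb E\,f_{\hat\theta}(x)_y\le\frac3{2p}\,\|W\|_F\,\|A\|_{\rm op}\Big(\sum_\rho d_\rho\Big)^{1/2}.$$

Theorem 5.4 gives $\|W\|_F^2\le23\sqrt{np}$, and Lemma 5.5 gives $\|A\|_{\rm op}^2\lesssim\sqrt{n/p}$. The right side is therefore $\lesssim\sqrt{n/n_-}$. Since $\Delta_{\hat\theta}(x,y)\ge1-f_{\hat\theta}(x)_y$, the third bound follows. ∎
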